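\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}

\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\par\noindent{\bf Proof.} }{\hfill$\Box$\par\medskip}

\newcommand{\naf}{\mathit{not}\;}
\newcommand{\hd}{\mathit{head}}
\newcommand{\bd}{\mathit{body}}
\newcommand{\ps}{\mathit{pos}}
\newcommand{\ngt}{\mathit{neg}}
\newcommand{\ag}{\mathit{agg}}
\newcommand{\unf}{\mathit{unfolding}}
\newcommand{\Hd}{\mathcal{H}}
\newcommand{\Bs}{\mathcal{B}}

\title{A Short Proof that the Two Unfolding Semantics for\\
Logic Programs with Aggregates Coincide}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Son, Pontelli, and Elkabani
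that their two definitions of answer sets are equivalent. The theorem concerns
non-disjunctive programs with arbitrary aggregate atoms in the bodies of rules.
The original proof compares, by induction, the stages of two fixpoint
computations. The proof given here uses no consequence operator, no induction,
and no lemma: the two positive programs involved differ only in rules that
every subset of the candidate answer set satisfies. It applies unchanged to
aggregates over infinite domains, provided that unfolded rules may have
infinite bodies.

The paper also gives a direct proof of the known fact that, for programs whose
heads are atoms, both definitions yield the two-valued stable models of Pelov,
Denecker, and Bruynooghe with ultimate approximating aggregates.
\end{abstract}

{\footnotesize\tableofcontents}

\section{Background and Motivation}

A set of atoms is an answer set of a normal logic program when it is a minimal
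model of the corresponding reduct~\cite{GL88}. There is no obvious way to carry
this definition over to programs that recurse through aggregates. If the reduct
evaluates aggregates as it evaluates negative literals~\cite{KS91}, then an
atom can serve as its own justification. Several other semantics have therefore
been proposed (e.g., \cite{FLP04,Fer11,PDB07}).

Son, Pontelli, and Elkabani~\cite{SPE06} replace each aggregate atom by its
\emph{solutions}, i.e., by the partial truth assignments that force it to be
true. They do this in two ways.
\begin{itemize}
\item[(i)] Using all solutions turns a program $P$ into a normal program
$\unf(P)$, which can be handed to an ordinary answer set solver. This
translation was found independently by Pelov, Denecker, and
Bruynooghe~\cite{PDB03}.
\item[(ii)] Using only the solutions that agree with a candidate $M$ turns $P$
into a positive program $\unf^*(P,M)$, which plays the role of a reduct.
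\end{itemize}
Their central result \cite[Theorem~3]{SPE06} is that $M$ is an answer set of
the first program iff it is an answer set of the second. They prove it by
iterating two consequence operators and showing inductively that the stages
agree, under a different hypothesis for each direction. The same induction
appears in \cite[Lemma~6]{SP07}.

Our purpose is to show that the stages need not be examined at all. Whether $M$
is a minimal model of a program depends only on which subsets of $M$ are
models, and no subset of $M$ can tell the two constructions apart. Comparing
reducts on the subsets of the candidate is an established technique; the
closest precedent we know is in the work of Ferraris~\cite{Fer11}. Our
contribution is to notice that it settles this theorem directly from the
definitions.

Section~\ref{sec-lang} fixes the language, and Section~\ref{sec-unf} recalls
the two unfoldings. Section~\ref{sec-main} contains the proof.
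Section~\ref{sec-rel} compares it with earlier arguments and derives the
connections with two other semantics. Section~\ref{sec-disc} considers infinite
domains, and Section~\ref{sec-concl} concludes.

\section{Logic Programs with Aggregates}
\label{sec-lang}

Both unfoldings begin by grounding the program, so we work with ground programs
throughout. Let $\Bs$ be a set of atoms. An \emph{interpretation} is a subset
of $\Bs$.

\begin{definition}[Aggregate Atom]
An \emph{aggregate atom} $c$ consists of a set $\Hd(c)\subseteq\Bs$ and a
collection of subsets of $\Hd(c)$. An interpretation $I$ \emph{satisfies} $c$,
written $I\models c$, if $I\cap\Hd(c)$ belongs to this collection.
\end{definition}
Every ground aggregate atom of~\cite{SPE06} is of this kind, with $\Hd(c)$ the
set of ground atoms of the predicate over which it aggregates. No monotonicity
or stratification is assumed.

\begin{definition}[Program]
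A \emph{rule} $r$ has the form
\[
\hd(r)\leftarrow \ag(r),\ \ps(r),\ \naf\ngt(r),
\]
where $\ag(r)$ is a finite set of aggregate atoms, $\ps(r)$ and $\ngt(r)$ are
subsets of $\Bs$, and $\hd(r)$ is either an atom or a special symbol
$\bot\notin\Bs$. A \emph{program} is a set of rules. It is \emph{normal} if
$\ag(r)=\emptyset$ for all its rules, and \emph{positive} if, in addition,
$\ngt(r)=\emptyset$ for all its rules.
\end{definition}
We write $I\models\bd(r)$ if $\ps(r)\subseteq I$, $\ngt(r)\cap I=\emptyset$,
and $I\models c$ for all $c\in\ag(r)$. The interpretation $I$ satisfies $r$ if
$I\not\models\bd(r)$ or $\hd(r)\in I$. A \emph{model} of a program satisfies
all its rules, and it is \emph{minimal} if none of its proper subsets is a
model.

\begin{definition}[Answer Set, \cite{GL88}]
The \emph{reduct} of a normal program $N$ with respect to an interpretation $M$
is
\[
N^M=\{\hd(r)\leftarrow\ps(r)\;\mid\; r\in N,\ \ngt(r)\cap M=\emptyset\}.
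\]
$M$ is an \emph{answer set} of $N$ if it is a minimal model of $N^M$.
\end{definition}
A positive program is its own reduct, so its answer sets are its minimal
models. It has at most one, since the intersection of two of its models is a
model.

\section{Aggregate Solutions and the Two Unfoldings}
\label{sec-unf}

This section restates the constructions of
\cite[Sections~3.1, 3.2, and~4.1]{SPE06}.

\subsection{Solutions}

\begin{definition}[Solution]
A \emph{solution} of an aggregate atom $c$ is a pair
$S_c=\langle S_c.p,S_c.n\rangle$ of disjoint subsets of $\Hd(c)$ such that $c$
holds in every interpretation that includes $S_c.p$ and is disjoint from
$S_c.n$. It is an \emph{$M$-solution} if $S_c.p\subseteq M$ and
$S_c.n\cap M=\emptyset$.
\end{definition}
By a \emph{selection} for a rule $r$ we mean a family
$S=\langle S_c\rangle_{c\in\ag(r)}$ in which each $S_c$ is a solution of $c$.
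We put
\[
S.p=\bigcup_{c\in\ag(r)}S_c.p,\qquad S.n=\bigcup_{c\in\ag(r)}S_c.n.
\]
A rule without aggregate atoms has exactly one selection, the empty one.

\subsection{Unfolding a Program}

\begin{definition}[Unfolding]\label{def-unf}
The normal program $\unf(P)$ consists of the rules
\[
\hd(r)\leftarrow \ps(r)\cup S.p,\ \naf(\ngt(r)\cup S.n),
\]
where $r\in P$ and $S$ is a selection for $r$.
\end{definition}
The second unfolding discards the rules whose negative literals fail in $M$. In
the others, it replaces each aggregate atom by the positive part of an
$M$-solution, in all possible ways.

\begin{definition}[Unfolding Relative to $M$]\label{def-unfM}
The positive program $\unf^*(P,M)$ consists of the rules
\[
\hd(r)\leftarrow \ps(r)\cup S.p,
\]
where $r\in P$, $S$ is a selection for $r$,
$(\ngt(r)\cup S.n)\cap M=\emptyset$, and $S.p\subseteq M$.
\end{definition}
In particular, $r$ contributes nothing if one of its aggregate atoms has no
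$M$-solution, a case that is listed separately in~\cite{SPE06}.

\begin{example}\label{ex-1}
Let $\Bs=\{p(1),p(2),q\}$, and let $P_1$ be the program
\[
p(1)\leftarrow\qquad\qquad
q\leftarrow\textnormal{\textsc{Count}}(\{X\mid p(X)\})\ge 1.
\]
Then $\unf(P_1)$ is
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
p(1)\leftarrow & q\leftarrow p(1) & q\leftarrow p(1),\naf p(2)\\
q\leftarrow p(1),p(2) & q\leftarrow p(2) & q\leftarrow p(2),\naf p(1).
\end{array}
\]
For $M=\{p(1),q\}$, the program $\unf^*(P_1,M)$ consists of $p(1)\leftarrow$
and $q\leftarrow p(1)$. The reduct $(\unf(P_1))^M$ has two more rules,
$q\leftarrow p(2)$ and $q\leftarrow p(1),p(2)$. Both need $p(2)$, which is not
in $M$.\hfill$\Box$
\end{example}

\section{Equivalence of the Two Characterizations}
\label{sec-main}

\subsection{The Equivalence Theorem}

The pattern of Example~\ref{ex-1} is general.

\begin{theorem}\label{th-main}
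Let $P$ be a program and $M$ an interpretation. Then $M$ is an answer set of
$\unf(P)$ iff it is an answer set of $\unf^*(P,M)$.
\end{theorem}
\begin{proof}
Let $Q=(\unf(P))^M$ and $R=\unf^*(P,M)$. The program $Q$ consists of the rules
\[
\hd(r)\leftarrow\ps(r)\cup S.p
\]
with $r\in P$, $S$ a selection for $r$, and
$(\ngt(r)\cup S.n)\cap M=\emptyset$, and $R$ is defined in the same way with
the extra condition $S.p\subseteq M$. Hence $R\subseteq Q$, and each rule of
$Q\setminus R$ has a body atom outside $M$, so that every subset of $M$
satisfies it. Thus $Q$ and $R$ have the same models among the subsets of $M$.
In particular, $M$ is a minimal model of $Q$ iff it is a minimal model of $R$.
\end{proof}

\noindent
From now on, we call $M$ an \emph{answer set of $P$} when it meets these two
equivalent conditions.

\begin{remark}\label{rem-1}
{\rm
The programs $Q$ and $R$ need not have the same minimal model. For $P_1$ and
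$M=\emptyset$, that of $Q$ is $\{p(1),q\}$ and that of $R$ is $\{p(1)\}$. This
is why a proof that matches their fixpoint computations needs a hypothesis on
$M$. Agreement on the subsets of $M$ holds for every $M$, and so it gives both
directions at once.
}
\end{remark}

\subsection{Aggregates as Heads}

In \cite[Section~4.2]{SPE06}, a program $P$ with aggregate atoms as heads is
first reduced to a program $P(M)$ without them. A rule $r$ whose head is an
aggregate atom $c$ becomes $\bot\leftarrow\bd(r)$ if $c$ has no $M$-solution.
Otherwise it becomes the rules $a\leftarrow\bd(r)$ for $a\in\Hd(c)\cap M$. The
candidate $M$ is accepted if it is an answer set of $\unf^*(P(M),M)$. Since we
allow $\bot$ as a head, Theorem~\ref{th-main} applies to $P(M)$. It shows that
$M$ is accepted iff it is an answer set of $\unf(P(M))$.

\section{Related Work}
\label{sec-rel}

We first compare the proof of Theorem~\ref{th-main} with earlier arguments. We
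then show that looking at the subsets of $M$ also gives short proofs of the
links, stated in~\cite{SPE06}, with the approximation semantics and with the
semantics of Faber et al.

\subsection{Earlier Proofs}

The proof in~\cite{SPE06} starts from the same programs $Q$ and $R$. It relies
on the description of their minimal models as limits of the iterations
$T_Q\uparrow k$ and $T_R\uparrow k$ of the immediate consequence operators.
Assuming that $M$ is an answer set of $Q$, it shows
$T_Q\uparrow k=T_R\uparrow k$ by induction, with one argument for each
inclusion. The converse calls for a second such induction. Son and Pontelli
\cite[Lemma~6]{SP07} use this method for the translation of~\cite{PDB03}. Our
proof needs neither the inductions nor the fixpoint theorem behind them.

The technique that replaces them comes from elsewhere. Ferraris
\cite[Corollary~1 and Proposition~2]{Fer11} shows that his reduct and the
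traditional one give the same stable models, for programs with nested
expressions, by comparing them on the subsets of the candidate. The reduct of
Faber, Leone, and Pfeifer~\cite{FLP04} is built on the idea of dropping rules
whose bodies are false in the candidate. Turner's SE-models~\cite{Tur03} record
which subsets of a model satisfy its reduct. We borrow this point of view, but
use none of these results.

\subsection{The Approximation Semantics}
\label{sec-pelov}

In this subsection and the next, the heads of all rules are atoms. For
$I\subseteq M$, let
\[
\Phi_P(I,M)=\{\hd(r)\;\mid\; r\in P,\ J\models\bd(r)
\text{ whenever } I\subseteq J\subseteq M\}.
\]
The condition on $r$ says that $\ps(r)\subseteq I$, that
$\ngt(r)\cap M=\emptyset$, and that each aggregate atom of $r$ holds everywhere
between $I$ and $M$. This is the lower component of the operator of Pelov,
Denecker, and Bruynooghe~\cite{PDB07} with ultimate approximating aggregates;
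see \cite[Section~3 and Definition~8]{VBD22} for this formulation. We call $M$
a \emph{PDB-stable model} of $P$ if it is the least fixpoint of
$\Phi_P(\cdot,M)$ among the subsets of $M$.\footnote{This is the semantics
called ``ultimate'' in~\cite{SPE06}. It should be distinguished from the one
obtained from the ultimate approximation of the whole immediate consequence
operator.}

The solution used in the next proof is the one with which Son and Pontelli
define conditional satisfaction \cite[Definition~11]{SP07}. Its counterpart in
terms of intervals appears in~\cite{SPT07}.

\begin{lemma}\label{lem-int}
Let $I\subseteq M$. An aggregate atom $c$ has a solution $S_c$ with
$S_c.p\subseteq I$ and $S_c.n\cap M=\emptyset$ iff $J\models c$ whenever
$I\subseteq J\subseteq M$.
\end{lemma}
\begin{proof}
Given such a solution, each $J$ between $I$ and $M$ includes $S_c.p$ and is
disjoint from $S_c.n$, so $J\models c$. For the converse, we check that the
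pair of disjoint sets $\langle I\cap\Hd(c),\ \Hd(c)\setminus M\rangle$ is a
solution. Let $K$ include the first set and be disjoint from the second. Then
$J=I\cup(K\cap\Hd(c))$ lies between $I$ and $M$, and
$J\cap\Hd(c)=K\cap\Hd(c)$. Since $J\models c$, we get $K\models c$.
\end{proof}

\noindent
The following result is known \cite{PDB03,SP07}; in \cite[Section~5.1]{SPE06}
it is deduced from those two papers.

\begin{theorem}\label{th-pdb}
Let $P$ be a program whose heads are atoms. Then $M$ is an answer set of $P$
iff it is a PDB-stable model of $P$.
\end{theorem}
\begin{proof}
Let $Q=(\unf(P))^M$ and $I\subseteq M$. Applying Lemma~\ref{lem-int} to each
aggregate atom of each rule shows that $\Phi_P(I,M)$ is the set of heads of
those rules of $Q$ whose bodies are included in $I$. So $I$ is a model of $Q$
iff $\Phi_P(I,M)\subseteq I$. Hence $M$ is an answer set iff it is the least
$I\subseteq M$ with $\Phi_P(I,M)\subseteq I$.

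If $\Phi_P(M,M)\not\subseteq M$, then $M$ is neither an answer set nor a
PDB-stable model. Otherwise, the monotone operator $\Phi_P(\cdot,M)$ maps the
complete lattice $2^M$ into itself. By the Knaster--Tarski
theorem~\cite{Tar55}, its least fixpoint is the least $I\subseteq M$ with
$\Phi_P(I,M)\subseteq I$, and the claim follows.
\end{proof}

\subsection{FLP-Answer Sets and Minimality}

An interpretation $M$ is an \emph{FLP-answer set} of $P$ if it is a minimal
model of ${}^MP=\{r\in P\mid M\models\bd(r)\}$~\cite{FLP04}. It is
\emph{supported} if each of its atoms is the head of a rule of ${}^MP$. We
recover Theorem~1 of~\cite{SPE06} and the first part of Theorem~4 of that
paper.

\begin{corollary}
Let $P$ be a program whose heads are atoms. Every answer set $M$ of $P$ is a
supported minimal model of $P$ and an FLP-answer set of $P$.
\end{corollary}
\begin{proof}
By Theorem~\ref{th-pdb}, $\Phi_P(M,M)=M$, which says that $M$ is a supported
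model of $P$. Let $I\subseteq M$ be a model of ${}^MP$. Taking $J=M$ and $J=I$
in the definition of $\Phi_P$ gives $\Phi_P(I,M)\subseteq I$, so $I=M$ by the
proof of Theorem~\ref{th-pdb}. Thus $M$ is a minimal model of ${}^MP$, and
therefore also of $P$.
\end{proof}

\section{Discussion: Infinite Domains}
\label{sec-disc}

Over an infinite domain, a solution may be infinite, and the unfolded rules
then have infinite bodies. This is raised in \cite[Section~6.1]{SPE06} as a
limitation of unfolding. Our definitions admit such bodies, and the proofs
above never assume that $\Bs$, a program, or a solution is finite. The program
considered there illustrates the point.

\begin{example}
Let $A=\{p(2^{-i})\mid i=0,1,2,\dots\}$ and $\Bs=A\cup\{p(0),q\}$. Let $P_2$
consist of the ground instances over $\Bs$ of
\[
p(0)\leftarrow\qquad p(1)\leftarrow\qquad p(X/2)\leftarrow p(X)\qquad
q\leftarrow\textnormal{\textsc{Sum}}(\{Y\mid p(Y)\})\ge 2,
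\]
where an infinite sum is read as the sum of a series. The aggregate atom holds
in $I$ iff $A\subseteq I$. So $\langle A,\emptyset\rangle$ is a solution, and
the positive part of every solution includes $A$. Every reduct of $\unf(P_2)$
contains the two facts, the halving rules, and $q\leftarrow A$, and hence has
$\Bs$ as its only model. Thus $\Bs$ is the only answer set under the first
definition and, by Theorem~\ref{th-main}, under the second.\hfill$\Box$
\end{example}
In this example $q$ belongs to no finite stage $T_Q\uparrow k$, so a proof by
stages would have to use transfinite induction. Of course, infinite bodies
still prevent the unfolded program from being passed to a solver.

\section{Conclusions}
\label{sec-concl}

The reduct of $\unf(P)$ with respect to $M$ is $\unf^*(P,M)$ together with
some rules whose bodies are false in every subset of $M$. This observation is
the whole proof that the two definitions of~\cite{SPE06} are equivalent, and it
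uses no property of the aggregates or of their solutions. For programs whose
heads are atoms, one lemma about solutions and the Knaster--Tarski theorem then
identify the answer sets with the PDB-stable models.

\end{document}
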